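# When Can a Weight Make Characteristic Function ICA Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

The characteristic function estimator for independent component analysis (CHFICA) depends on a weight measure $G$. We ask for which finite-variance sources its asymptotic covariance comes arbitrarily close to the semiparametric information bound, as $G$ ranges over all finite measures with full support and two moments. For densities proportional to $(1-u^2)^{a_k}$ on $[-1,1]$ with $a_k>1$, this happens if and only if every $a_k\le 5$. The same threshold holds after any sufficiently small smooth even perturbation of the log-densities. It never happens if all Fisher informations are finite and two of the sources are Laplace, logistic, Student $t$ with more than two degrees of freedom, or non-Gaussian finite Gaussian mixtures. The unavoidable loss can be arbitrarily large. The nearly efficient weights that we construct depend on the source laws.

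**Keywords:** Empirical Characteristic Function, Weight Measure, Influence Function, Information Bound, Lagrange Interpolation

## 1. Introduction

In independent component analysis (ICA) one observes $n$ i.i.d. copies of
$$X=AS,\tag{1}$$
where $A$ is an unknown nonsingular $m\times m$ matrix, $m\ge2$, and $S$ has independent components. In *Efficient Independent Component Analysis (I)*, cited below as CB, Chen and Bickel estimate $W_0=A^{-1}$ by minimizing
$$\rho_G(W)=\int|D_n(t;W)|^2\,dG(t),\qquad D_n(t;W)=P_ne^{it^TWX}-\prod_{k=1}^mP_ne^{it_kW_kX}.\tag{2}$$
They prove $\sqrt n$-consistency for Gaussian $G$ and then reach efficiency by a separate likelihood step. Their Remark 1(iii) records a question of Bin Yu: how should $G$ be chosen, with a view to efficiency? It also reports nearly perfect separation of uniform sources in simulations with a uniform $G$.

Related work falls into two groups. The first fixes a weight and studies the resulting estimator (Eriksson & Koivunen 2003, Chen & Bickel 2005). By Bochner's theorem, (2) includes the Hilbert–Schmidt independence criteria of smooth translation-invariant kernels (Gretton et al. 2005, Pfister et al. 2018). Distance covariance ICA (Matteson & Tsay 2017) is a close relative, whose limit law was recently derived by Martinoli et al. (2026). The parametric ancestor of these methods is the estimator of Heathcote (1977).

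The second group obtains efficiency by leaving the family (2). One can estimate the source scores (Amari & Cardoso 1997, Chen & Bickel 2006). One can also replace $G$ by an operator that couples different frequencies (Feuerverger & McDunnough 1981, Carrasco & Florens 2000). Starck (2025) does this for ICA, and remarks that the absence of such coupling prevents (2) from being efficient.

For any single weight this remark is correct (Remark 1). It leaves open a question that we have not seen asked: *for which sources can the choice of $G$ make the loss arbitrarily small?* We then call the information bound attainable. For identifiable models with finite variances, we prove the following.

1. For symmetric beta sources $(1-u^2)^{a_k}$ with $a_k>1$, and for their small smooth even perturbations, the bound is attainable exactly when $\max_k a_k\le5$. Thus coupling of frequencies is unnecessary on a nonparametric set of sources.
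2. When all Fisher informations are finite, two non-Gaussian sources from a class containing the Laplace, logistic, Student and finite Gaussian mixture laws make the bound unattainable.
3. For sources $(1-|u|)^a$ with $a\ge1$, every weight leaves a direction of asymptotic variance above $1/3$, although the bound tends to zero as $a\downarrow1$.

Section 2 gives the asymptotic covariance and a necessary condition for attainability. Section 3 proves the first result, and Section 4 the other two. Technical proofs are in Appendices A, B and C.

We write $P_n$ for the sample mean, $W_k$ for the $k$th row of $W$, $e_k$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. The source $S_k$ has characteristic function $\psi_k$ and, when they exist, density $r_k$ and score $\phi_k=-r_k'/r_k$.

## 2. The asymptotic covariance for a general weight

Throughout, the sources have finite positive variances and at most one is Gaussian. As in CB, $\hat W_G$ minimizes (2) over
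$$\Omega=\{W:\ \|W_k\|=1,\ W_{kk}\ge|W_{ik}|\text{ for }i\ge k\}.$$
We assume that $W_0\in\Omega$, with positive diagonal and strict inequalities for $i>k$.

**Definition 1** *A weight is a finite symmetric measure $G$ on $\mathbb R^m$ with full support and $\int\|t\|^2dG<\infty$.*

Symmetry costs nothing, since $|D_n|$ is even in $t$. Shifts of the sources do not affect $|D_n|$, and their scales can be absorbed into $G$. We therefore take $ES_k=0$ and $ES_k^2=1$.

Write the recovered signals, up to an additive constant, as $\hat\Lambda(\mathrm{Id}+\hat\Delta)S$, where $\hat\Lambda$ is diagonal and $\hat\Delta$ has zero diagonal. We regard the error $\hat\Delta$ as a vector indexed by ordered pairs $jk$, $j\ne k$. Define
$$d_{jk}(t)=t_j\psi_k'(t_k)\prod_{l\ne k}\psi_l(t_l),$$
$$z_t=e^{it^TS}-\prod_l\psi_l(t_l)-\sum_k\big(e^{it_kS_k}-\psi_k(t_k)\big)\prod_{l\ne k}\psi_l(t_l),$$
and
$$M_G=\int\bar d\,d^T\,dG,\qquad H_G=\int\bar d\,z_t\,dG,\qquad F_G=M_G^{-1}H_G,\qquad V_G=E[F_GF_G^T].\tag{3}$$
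These are real by the symmetry of $G$. Note that $z_t$ differs from $e^{it^TS}$ by an additive function of the sources.

**Theorem 2 (Limit law)** *For every weight, $M_G$ is positive definite and $\hat\Delta=-P_nF_G+o_p(n^{-1/2})$. Hence $\sqrt n\,\hat\Delta\Rightarrow N(0,V_G)$.*

**Proof** This is a standard minimum distance expansion, given in Appendix A. ■

Let $J_k=E\phi_k(S_k)^2$ be the Fisher information for location, with $J_k=\infty$ if there is no absolutely continuous density. Then $J_k\ge1$, with equality only for a Gaussian source. When all $J_k$ are finite, the efficient scores for $\Delta$ are, up to sign,
$$\ell_{jk}=\phi_j(S_j)S_k$$
(Amari & Cardoso 1997; CB, equations (5) and (6)). Their covariance is block diagonal, with block $\begin{pmatrix}J_j&1\\1&J_k\end{pmatrix}$ for the coordinates $(jk,kj)$. The information bound $V^*$ is its inverse. With $\theta_k=1/J_k$, it has blocks
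$$\frac1{1-\theta_j\theta_k}\begin{pmatrix}\theta_j&-\theta_j\theta_k\\-\theta_j\theta_k&\theta_k\end{pmatrix}.\tag{4}$$
If some $J_k$ are infinite, we define $V^*$ by (4) with $\theta_k=0$.

**Definition 3** *The bound is attainable if $V^*$ lies in the closure of $\{V_G: G\text{ a weight}\}$.*

In that case a diagonal argument gives weights $G_n$ for which $\sqrt n\,\hat\Delta\Rightarrow N(0,V^*)$.

Suppose that all $J_k$ are finite. Each $\ell_{jk}$ is orthogonal to additive functions, so integration by parts gives $E[\ell z_t]=d(t)$. Thus $E[F_G\ell^T]=\mathrm{Id}$, and
$$V_G-V^*=\mathrm{Cov}(F_G-V^*\ell).\tag{5}$$
So the bound is attainable exactly when $V^*\ell$ is an $L^2$ limit of functions $F_G$. Otherwise $\inf_G\operatorname{tr}(V_G-V^*)>0$.

**Lemma 4 (Spectral obstruction)** *Suppose that all $J_k$ are finite and the bound is attainable. Let $h$ be a vector of complex square integrable functions of $S$ such that*
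$$E[hz_t]=w(t)\,d(t)\quad\text{for all }t,$$
*where $w$ is real and continuous. Then $V^*E[\ell h^T]$ has real eigenvalues. They are nonnegative if $w\ge0$.*

**Proof** By Fubini's theorem, $E[F_Gh^T]=M_G^{-1}\int w\,\bar d\,d^TdG$. The integral is Hermitian, and is positive semidefinite if $w\ge0$. Since $M_G$ is positive definite, $E[F_Gh^T]$ has the stated spectral properties. They persist as $F_G\to V^*\ell$. ■

**Remark 1:** (i) If all $J_k$ are finite, no single weight has $V_G=V^*$. Indeed, $F_G$ is bounded. If $\ell_{12}$ is bounded, then so is $\phi_1$. Then $r_1$ vanishes nowhere, by Gronwall's inequality, and $\ell_{21}$ is unbounded. (ii) Adding a small Gaussian mass changes (3) arbitrarily little. Our negative results therefore also hold for $V_G$ when $G$ lacks full support but $M_G$ is invertible. This covers sums of pairwise criteria.

## 3. Construction of nearly efficient weights

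We first show that CHFICA can imitate certain estimating equations $P_n[f_j(S_j)S_k]=0$, of the kind studied by Pham & Garat (1997). For a symmetric source $S_k$, call $f$ *admissible* if it is a finite sum
$$f(s)=c\Big\{s+\sum_lw_l\,t_l\psi_k(t_l)\sin(t_ls)\Big\},\qquad c>0,\ w_l\ge0,\tag{6}$$
whose nodes $t_l$ all solve
$$\psi_k'(t)=\kappa\,t\,\psi_k(t)\tag{7}$$
for one number $\kappa\in(-1,1)$. Then $Ef'(S_k)>0$, and we put
$$\alpha(f)=\frac{Ef(S_k)^2}{(Ef'(S_k))^2},\qquad\beta(f)=\frac{E[S_kf(S_k)]}{Ef'(S_k)}.$$

**Lemma 5 (Synthesis)** *Suppose that all sources are symmetric and that $f_k$ is admissible for $S_k$. Write $\alpha_k=\alpha(f_k)$ and $\beta_k=\beta(f_k)$, and assume $\beta_j\beta_k\ne1$ for $j\ne k$. Then the closure of $\{V_G\}$ contains the block diagonal matrix with blocks*
$$\Gamma^{-1}\begin{pmatrix}\alpha_j&\beta_j\beta_k\\\beta_j\beta_k&\alpha_k\end{pmatrix}\Gamma^{-T},\qquad\Gamma=\begin{pmatrix}1&\beta_j\\\beta_k&1\end{pmatrix}.\tag{8}$$

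**Proof** We may take $c=1$ in (6). Let $\kappa_k$ be the constant in (7) for $f_k$, and fix $j<k$. If $t$ is supported on $\{j,k\}$, only the coordinates $(jk,kj)$ of $d(t)$ can be nonzero. They are real, and
$$z_t=(e^{it_jS_j}-\psi_j(t_j))(e^{it_kS_k}-\psi_k(t_k)).$$
Place the following masses, each split equally between $t$ and $-t$. In the first row, $(\tau,w)$ runs over the nodes and coefficients of $f_j$. In the second, it runs over those of $f_k$.

| $t$ | mass | leading term of $d(t)$ | leading term of $\operatorname{Re}z_t$ |
|---|---|---|---|
| $\tau e_j+\epsilon e_k$ | $(1+\kappa_k)w\,\epsilon^{-2}$ | $-\epsilon\tau\psi_j(\tau)(1,-\kappa_j)^T$ | $-\epsilon\sin(\tau S_j)S_k$ |
| $\epsilon e_j+\tau e_k$ | $(1+\kappa_j)w\,\epsilon^{-2}$ | $-\epsilon\tau\psi_k(\tau)(-\kappa_k,1)^T$ | $-\epsilon S_j\sin(\tau S_k)$ |
| $\epsilon(e_j+e_k)$ | $(1-\kappa_j\kappa_k)\epsilon^{-4}$ | $-\epsilon^2(1,1)^T$ | $-\epsilon^2S_jS_k$ |

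The expansions are as $\epsilon\to0$, and those of $z_t$ hold in $L^2$. Do this for every pair, and add $\epsilon$ times the standard Gaussian measure. The result is a weight.

Let $B$ be the matrix with columns $(1+\kappa_k)(1,-\kappa_j)^T$ and $(1+\kappa_j)(-\kappa_k,1)^T$. It is nonsingular, and its columns sum to $(1-\kappa_j\kappa_k)(1,1)^T$. By (7),
$$\big(Ef_j'(S_j),\,E[S_jf_j(S_j)]\big)=(1,1)+\sum w\,\tau^2\psi_j(\tau)^2\,(1,-\kappa_j).$$
Summing the table therefore gives, on the block $(jk,kj)$,
$$H_G\to B\begin{pmatrix}f_j(S_j)S_k\\f_k(S_k)S_j\end{pmatrix},\qquad M_G\to B\begin{pmatrix}Ef_j'&E[S_jf_j]\\E[S_kf_k]&Ef_k'\end{pmatrix}.$$
The off-diagonal blocks of $M_G$ tend to zero. The matrix $B$ cancels in $F_G$, and the limiting covariance is (8). Different blocks are uncorrelated because each $f_k$ is odd. ■

For $a>-1$ and an even $v\in C^\infty[-1,1]$, let
$$r_{a,v}(u)\propto(1-u^2)^ae^{-v(u)},\qquad|u|<1.$$
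Its Fisher information is finite exactly when $a>1$.

**Theorem 6 (Threshold)** *For each $a>-1$ there is a neighbourhood $\mathcal U_a$ of zero among the even functions in $C^\infty[-1,1]$ with the following properties. Say that a source has type $a$ if, up to location and scale, it has density $r_{a,v}$ with $v\in\mathcal U_a$.*

*(i) If each $S_k$ has a type $a_k\le5$, the bound is attainable.*

*(ii) If one source has a type $a>5$ and all $J_k$ are finite, the bound is not attainable.*

*In particular, for sources of types $a_1,\dots,a_m>1$, the bound is attainable if and only if $\max_ka_k\le5$.*

**Proof** (i) Lemma 10 in Appendix B gives admissible functions for $S_k$ along which $\alpha(f)\to\theta_k$ and $\beta(f)\to\theta_k$. At these limits (8) equals (4). Now apply Lemma 5.

(ii) Let $S_1$ be the source in question, with standardized density $r$ and score $\phi$. Define
$$h_{1k}=\frac{r'''}{r}(S_1)\,S_k,\qquad h_{k1}=-\frac{(sr)''}{r}(S_1)\,\phi_k(S_k),\qquad h_{jk}=-\frac{r''}{r}(S_1)\,\ell_{jk}\quad(j,k\ne1).$$
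At distance $\delta$ from an endpoint, $(r''')^2/r=O(\delta^{a-6})$. Since $a>5$, all these functions are square integrable. They are orthogonal to additive functions, and two integrations by parts give $E[hz_t]=t_1^2\,d(t)$.

Put $c_1=E[\phi\phi''(S_1)]$ and $c_2=E[S_1\phi''(S_1)]$. Integrating by parts again, with vanishing boundary terms, the block $(1k,k1)$ of $E[\ell h^T]$ is
$$-\begin{pmatrix}c_1&c_2\\0&0\end{pmatrix}.$$
The other diagonal blocks vanish because $\int r''=0$. Hence
$$\operatorname{tr}\big(V^*E[\ell h^T]\big)=-\sum_{k\ne1}\frac{J_kc_1-c_2}{J_1J_k-1}.\tag{9}$$

For $v=0$, both $\phi(s)/s$ and $\phi''(s)/s$ are positive and strictly increasing in $|s|$, since they are even power series with positive coefficients. Chebyshev's association inequality under the probability measure $s^2r(s)\,ds$ gives
$$c_1>c_2\,E[S_1\phi(S_1)]=c_2>0.$$
By dominated convergence, $c_1>c_2>0$ also holds for $v$ near zero. Since $J_k\ge1$, the trace (9) is negative. Lemma 4, with $w(t)=t_1^2$, shows that the bound is not attainable. ■

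**Remark 2:** (i) If all $a_k\le1$, then $V^*=0$, so $V_G$ can be made arbitrarily small. This includes uniform sources and agrees with the simulations reported in CB, although our weights differ from theirs. (ii) The nearly efficient weights are far from product measures. Apart from a vanishing Gaussian part, they consist of finitely many atoms close to the coordinate axes.

## 4. Unbounded sources and the size of the loss

The next class contains several of the unbounded sources used as benchmarks in CB.

**Definition 7** *A source is regular if it has a positive absolutely continuous density $r$ and the following hold.*

*(i) For every $u$, $\displaystyle\int\frac{r'(s-u)^2+(1+s^2)\,r(s-u)^2}{r(s)}\,ds<\infty$.*

*(ii) Its characteristic function is real analytic on $(0,\infty)$.*

*(iii) For every $\eta$, the function $\phi(s+\eta)-2\phi(s)+\phi(s-\eta)$ is Lebesgue integrable.*

The Laplace and logistic laws, Student's $t$ with more than two degrees of freedom, and finite mixtures of nondegenerate Gaussians are regular (Appendix C).

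**Theorem 8 (Impossibility)** *If all $J_k$ are finite and two of the sources are regular and non-Gaussian, then $\inf_G\operatorname{tr}(V_G-V^*)>0$.*

**Proof** Let the two sources be $S_1$ and $S_2$. Put
$$K(u)=E\big[\phi_1(S_1+u)\,(\phi_1(S_1),S_1)^T\big]\in\mathbb R^2.$$
This is finite by (i) and the Cauchy–Schwarz inequality.

*Step 1: the vectors $K(u)-K(0)$ span $\mathbb R^2$.* Otherwise $\int\phi_1(s+u)g(s)\,ds$ is constant in $u$, where $g=(p_1\phi_1+p_2s)r_1$ for some $(p_1,p_2)\ne0$. The function $g$ is integrable, and it is nonzero because $S_1$ is not Gaussian. Its Fourier transform $ip_1t\psi_1(t)-ip_2\psi_1'(t)$ is therefore nonzero on a dense set, by (ii).

Take second differences in $u$ and then Fourier transforms, as (iii) permits. It follows that every second difference of $\phi_1$ vanishes almost everywhere. So $\phi_1$ is affine and $S_1$ is Gaussian, a contradiction.

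*Step 2: shifts.* By (i), the vector
$$h_u(s)=\ell(s-ue_1)\,\frac{r_1(s_1-u)}{r_1(s_1)}$$
is square integrable. It satisfies $E[h_uf(S)]=E[\ell(S)f(S+ue_1)]$ for $f\in L^2$. Since $\ell$ is orthogonal to additive functions, $E[h_uz_t]=e^{it_1u}d(t)$.

The matrix $E[\ell h_u^T]=E[\ell(S+ue_1)\ell(S)^T]$ is block diagonal, because every entry outside the blocks contains an isolated centred factor. Its block $(12,21)$ has rows $K(u)^T$ and $(1,J_2)$.

Both $h_u+h_{-u}-2\ell$ and $(h_u-h_{-u})/i$ satisfy the hypothesis of Lemma 4. For any real linear combination $h$ of such vectors, the block $(12,21)$ of $E[\ell h^T]$ has the form $e_1x^T$. Here $x$ ranges over the real subspace $\mathcal E\subset\mathbb C^2$ spanned by
$$K(u)+K(-u)-2K(0)\quad\text{and}\quad(K(u)-K(-u))/i,\qquad u\in\mathbb R.$$
By Step 1, $\mathcal E$ has real dimension at least two.

*Step 3: a nonreal eigenvalue.* Suppose that the bound is attainable. Let $b_1,b_2$ be the columns of the block $(12,21)$ of $V^*$. They form a basis of $\mathbb C^2$. By Lemma 4, the eigenvalue $x^Tb_1$ of $b_1x^T$ is real for every $x\in\mathcal E$. Hence some nonzero $x\in\mathcal E$ has $x^Tb_1=0$, and then $x^Tb_2\ne0$.

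Shifting $S_2$ instead gives a block $e_2y^T$ with $y^Tb_2=0$ and $y^Tb_1\ne0$. Apply Lemma 4 to the sum and the difference of the two corresponding vectors $h$. Both matrices $b_1x^T\pm b_2y^T$ must have real eigenvalues. But their eigenvalues satisfy
$$\lambda^2=\pm(x^Tb_2)(y^Tb_1)\ne0,$$
and they cannot be real for both signs. The theorem follows from (5). ■

**Remark 3:** Condition (iii) cannot be dropped. Let all sources have density proportional to $\exp(-u^2/2+\cos\omega u)$, which satisfies (i) and (ii). Its characteristic function $\psi$ is proportional to $\sum_{l\in\mathbb Z}c_le^{-(t-l\omega)^2/2}$, where $c_l>0$ are the Fourier coefficients of $e^{\cos x}$. As $\omega\to\infty$, the variance tends to $1$, $\psi(\omega)\to c_1/c_0$ and $\psi'(\omega)\to0$. So for large $\omega$ the score $u+\omega\sin\omega u$ is itself admissible after standardization. By Lemma 5, the bound is attainable.

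Theorem 8 does not say how large the gap is. The next result shows that no uniform guarantee of relative efficiency is possible.

**Theorem 9 (Unbounded loss)** *Suppose that, up to location and scale, every source has density proportional to $(1-|u|)^a$ on $[-1,1]$, where $a\ge1$. Then every weight satisfies*
$$\|V_G\|\ge\frac{a+3}{3a+7}>\frac13,$$
*whereas $\|V^*\|\to0$ as $a\downarrow1$, and $V^*=0$ for $a=1$.*

**Proof** Let $U$ have the stated density. Then $E|U|=1/(a+2)$ and $\sigma^2=EU^2=2/((a+2)(a+3))$. For $a>1$, the standardized information is $J=\sigma^2a^2(a+1)/(a-1)$, and it is infinite for $a=1$. The assertions about $V^*$ follow from (4).

Put $c=(a+2)\sigma$, so that $E|S_k|=1/c$, and let $h_{jk}=c\operatorname{sign}(S_j)S_k$. The covariance of $h$ has blocks $\begin{pmatrix}c^2&1\\1&c^2\end{pmatrix}$. Its norm is $c^2+1=(3a+7)/(a+3)$.

With the real factor $R=\psi_k'(t_k)\prod_{l\ne j,k}\psi_l(t_l)$, we have
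$$d_{jk}(t)=t_j\psi_j(t_j)\,R,\qquad E[h_{jk}z_t]=c\,E\sin(t_j|S_j|)\,R.$$
Lemma 11 in Appendix C gives $d_{jk}(t)E[h_{jk}z_t]\ge d_{jk}(t)^2$. Sum over $jk$ and integrate to obtain
$$\operatorname{tr}M_G\le\operatorname{tr}\big(M_GE[F_Gh^T]\big)\le\operatorname{tr}M_G\;\|V_G\|^{1/2}\,\|\mathrm{Cov}\,h\|^{1/2}.$$
Dividing by $\operatorname{tr}M_G$ gives the result. ■

**Remark 4:** The densities $\frac34(1-u^2)$ and $1-|u|$ both vanish linearly at the endpoints, and both have infinite information. For the first, $V_G$ can be made arbitrarily small. For the second, $\|V_G\|\ge2/5$ for every $G$. So endpoint behaviour alone does not decide attainability.

## 5. Conclusion

Whether a weight can make CHFICA nearly efficient depends on the sources. Near the symmetric beta densities with exponents above $1$, it can exactly up to the exponent $5$. When all Fisher informations are finite, two regular non-Gaussian sources rule it out. In these negative cases, the likelihood step of CB or the operator weighting of Starck (2025) cannot be replaced by a better fixed $G$.

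We have not classified all source laws, nor computed the best weight when the bound is unattainable. Our positive results use knowledge of the source laws, and choosing the weights from data remains to be studied.

## Appendix A

**Proof of Theorem 2.** Suppose that $c^TM_Gc=0$ for a real vector $c$. By continuity and full support, $c^Td(t)=0$ for all $t$. Restrict to small $t$ supported on $\{j,k\}$, and put $q_k(t)=-\psi_k'(t)/(t\psi_k(t))$. Then
$$c_{jk}q_k(t_k)+c_{kj}q_j(t_j)=0.$$
Both $q_j$ and $q_k$ tend to $1$ at zero. So either $c_{jk}=c_{kj}=0$, or $q_j=q_k=1$ near zero. The second case makes both sources Gaussian. Thus $M_G$ is positive definite.

Consistency follows as in Theorem 3 of CB. The criterion converges uniformly on the compact set $\Omega$ to a continuous limit. By full support and the Darmois–Skitovich theorem, this limit vanishes only at $W_0$.

Matrices in $\Omega$ near $W_0$ give recovered signals $\Lambda(\Delta)(\mathrm{Id}+\Delta)S$, where $\Lambda$ is smooth and diagonal with $\Lambda(0)=\mathrm{Id}$. Write $D_n(t;\Delta)$ for the discrepancy and $D(t;\Delta)$ for its population version. Diagonal rescaling preserves independence, so $\Lambda$ does not contribute to $\nabla D(t;0)$. Since $ES_k=0$, differentiation gives
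$$\partial_{jk}D(t;0)=it_jE[S_ke^{it^TS}]=d_{jk}(t).$$

On a compact neighbourhood of zero, $\|\nabla D_n\|\le C\|t\|P_n\|S\|$. The uniform law of large numbers for each $t$, followed by dominated convergence, gives
$$\int\sup_\Delta\|\nabla D_n-\nabla D\|^2\,dG=o_p(1).$$
Expanding the product in (2) gives $D_n(t;0)=P_nz_t+R_n(t)$, with $E|R_n(t)|^2\le C/n^2$ uniformly in $t$. Therefore, in $L^2(G)$,
$$D_n(\cdot\,;\hat\Delta)=P_nz+(d+o_p(1))^T\hat\Delta+O_p(n^{-1}),\qquad\nabla D_n(\cdot\,;\hat\Delta)=d+o_p(1).$$
Also $\|P_nz\|_{L^2(G)}=O_p(n^{-1/2})$. The first order condition for the minimum thus becomes
$$(M_G+o_p(1))\hat\Delta=-P_nH_G+o_p(n^{-1/2}).\qquad■$$

## Appendix B

**Lemma 10** *Let $-1<a\le5$, and let $v$ be even and sufficiently close to zero in $C^\infty[-1,1]$. For the standardized source with density $r_{a,v}$, there is a sequence of admissible functions along which $\alpha(f)\to\theta$ and $\beta(f)\to\theta$, where $\theta=1/J$.*

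**Proof** We work with the unstandardized variable $U\sim r_{a,v}$. Let $\psi$ be its characteristic function, $\phi$ its score and $\sigma^2$ its variance. Fix $\gamma=1/20$.

For $v=0$ we have $\sigma^2=1/(2a+3)\ge1/13$. So $\kappa=\gamma/\sigma^2\in(0,1)$ for small $v$. In the scale of $U$, equation (7) reads $\psi'(t)=\gamma t\psi(t)$, and
$$\alpha(f)=\frac{Ef^2}{\sigma^2(Ef')^2},\qquad\beta(f)=\frac{E[Uf]}{\sigma^2Ef'}.$$

*Step 1: $\psi$ has only real simple zeros.* For $v=0$, $\psi(t)$ is a constant multiple of $t^{-a-1/2}$ times the Bessel function of order $a+\frac12$. Its zeros are real and simple (Watson 1944, Chapter XV). For an even smooth function $g$, $\operatorname{Re}t\ge0$ and $|t|\ge1$,
$$\int_{-1}^1e^{itu}(1-u^2)^ag(u)\,du=C_a\,t^{-a-1}\Big\{g(1)\cos\big(t-\tfrac{\pi(a+1)}2\big)+O\big(e^{|\operatorname{Im}t|}/|t|\big)\Big\},\tag{10}$$
where $C_a>0$. The error constant is controlled by finitely many derivatives of $g$.

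For $g=1$, this is Hankel's expansion (Watson 1944, §7.21), which holds for every exponent above $-1$. In general, write
$$g=\sum_{l<8}g_l(1-u^2)^l+(1-u^2)^8\tilde g$$
with $\tilde g$ smooth. Apply Hankel's expansion to the terms of the sum, and integrate the remainder by parts seven times.

Surround the zeros for $v=0$ by disjoint discs of a fixed small radius. By (10) and compactness, outside these discs the transform for $g=1$ has modulus at least $c(1+|t|)^{-a-1}e^{|\operatorname{Im}t|}$. For small $v$, the transform for $g=e^{-v}-1$ is everywhere less than half of this quantity. So $\psi$ has no zero outside the discs, and by Rouché's theorem it has exactly one in each. That zero is real, by symmetry under conjugation.

*Step 2: the nodes.* Define the following entire functions of $x=t^2$:
$$\chi_x(u)=\frac{\sin(\sqrt x\,u)}{\sqrt x},\qquad N(x)=\gamma\psi(t)-\frac{\psi'(t)}t.$$
With $L(f)=E[\gamma f'(U)+Uf(U)]$, we have $N(x)=L(\chi_x)$. Hence $N\ge\gamma$ on $(-\infty,0]$. Also $N$ and $N'$ are bounded on $[0,\infty)$ by an absolute constant, because $|U|\le1$.

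Let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $\psi$. Note that $\zeta_1>\pi/2$. Hadamard's factorization gives
$$N(x)=\psi(t)\{\gamma+q(x)\},\qquad q(x)=\sum_j\frac2{\zeta_j^2-x}.$$
The function $q$ is nonreal off the real axis, is positive on $(-\infty,\zeta_1^2)$, and has $q'>0$ between its poles. Moreover $N$ does not vanish at the simple zeros of $\psi$. So the zeros $x_l=t_l^2$ of $N$ are real, simple and larger than $1$. They solve (7), and
$$N'(x_l)=\psi(t_l)q'(x_l)\ \text{ has the sign of }\psi(t_l).\tag{11}$$
Let $\mathcal C$ be the closed convex cone in $L^2(r_{a,v})$ generated by the functions $t_l\psi(t_l)\sin(t_lu)$, where $t_l>0$.

*Step 3: interpolation.* We use the classical residue form of Lagrange interpolation (see Levin 1996), with two auxiliary nodes. For $\lambda>0$, put
$$\Pi_\lambda(x)=\Big(1+\frac x\lambda\Big)\Big(1+\frac x{2\lambda}\Big),\qquad Q(x)=xN(x)\Pi_\lambda(x).$$
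By (10) and Cauchy's estimate for $\psi'$, we have $|N(t^2)|\ge c|t|^{-a-1}e^{|\operatorname{Im}t|}$ on the circles $|t|=\pi(a+1)/2+\pi j$, for large integers $j$. On these circles $\chi_x(u)/Q(x)=O(|x|^{a/2-3})\to0$, uniformly for $|u|\le1$. Integrating $\chi_x/\{Q(x)(x-\xi)\}$ over the corresponding circles in the $x$-plane gives
$$\chi_\xi=\sum_{x:\,Q(x)=0}\frac{Q(\xi)}{Q'(x)(\xi-x)}\,\chi_x.\tag{12}$$
The partial sums over the interiors of the circles converge uniformly for $|u|\le1$ and bounded $\xi$.

Let $\mu$ be a finite signed measure on $\mathbb R$ with compact support, and let $f=\int\chi_\xi\,\mu(d\xi)$. Suppose that for all large $\lambda$ and all $l$,
$$\omega_l:=\int\frac{\xi N(\xi)\Pi_\lambda(\xi)}{\xi-x_l}\,\mu(d\xi)\ge0.\tag{13}$$
We claim that
$$f-c_fu\in\mathcal C,\qquad\text{where }c_f=L(f)/N(0).\tag{14}$$

Integrate (12) against $\mu$. The node $0$ contributes $u\int N\Pi_\lambda\,d\mu/N(0)$, which tends to $c_fu$ as $\lambda\to\infty$. The node $x_l$ contributes
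$$\frac{\omega_l\,\chi_{x_l}}{x_lN'(x_l)\Pi_\lambda(x_l)},$$
which lies in $\mathcal C$ by (11) and (13).

Next, $Q'(-\lambda)=-N(-\lambda)/2$ and $Q'(-2\lambda)=N(-2\lambda)$. So the two auxiliary nodes contribute multiples of $\varepsilon_\lambda$ and $\varepsilon_{2\lambda}$, with coefficients that stay bounded as $\lambda\to\infty$, where
$$\varepsilon_{y^2}(u)=\frac{\sinh(yu)}{y^3N(-y^2)}.$$
For large $y$,
$$N(-y^2)\ge\gamma E\cosh(yU)\ge c\,e^yy^{-a-1},\qquad E\sinh^2(yU)\le Ce^{2y}y^{-a-1}.$$
Therefore
$$\|\varepsilon_{y^2}\|_{L^2(r_{a,v})}\le C\,y^{(a-5)/2},$$
and $\varepsilon_{y^2}(u)\to0$ for each $|u|<1$. Since $a\le5$, these functions are bounded in $L^2$, and so they tend weakly to zero. A closed convex cone is weakly closed, which proves (14).

If also $c_f>0$, then (14) gives admissible functions $f_n\to f$ in $L^2$ with linear coefficient $c_f$. Since $L(\chi_{x_l})=0$, we have $L(f_n)=L(f)$. Together with $E[Uf_n]\to E[Uf]$, this gives $Ef_n'\to Ef'$. Thus, provided $Ef'\ne0$,
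$$\alpha(f_n)\to\alpha(f),\qquad\beta(f_n)\to\beta(f).\tag{15}$$

*Step 4: the case $1<a\le5$.* Extend $v'$ to an odd compactly supported $C^{11}$ function, with control of its $C^{11}$ norm. Then $v'(u)=\int_0^\infty\sin(\tau u)\,b(\tau)\,d\tau$, and
$$\delta=\int_0^\infty\tau(1+\tau^2)^4|b(\tau)|\,d\tau$$
tends to zero with $v$. For $T\ge1$, take
$$f_T(u)=2a\int_0^Te^{-y}\sinh(yu)\,dy+\int_0^T\sin(\tau u)\,b(\tau)\,d\tau.$$
The corresponding $\mu$ has mass $2aye^{-y}dy$ at $\xi=-y^2$ and mass $\tau b(\tau)d\tau$ at $\xi=\tau^2$.

Let $\lambda\ge2T^2$. On $[-T^2,0]$ the integrand in (13) is nonnegative, with $\Pi_\lambda\ge3/8$ and $N\ge\gamma$. For $y\le1$ we have $y^2/(y^2+x_l)\ge y^2/(2x_l)$. So the negative axis contributes at least $c_0/x_l$, for an absolute constant $c_0>0$.

For $\xi\ge0$,
$$\Big|\frac{N(\xi)}{\xi-x_l}\Big|\le\frac{C(1+\xi)}{x_l}.$$
To see this, use the bound on $N$ when $\xi\le x_l/2$. Otherwise use the bound on $N'$, the identity $N(x_l)=0$ and the inequality $1\le2\xi/x_l$. Since $\Pi_\lambda(\xi)\le(1+\xi)^2$, the positive axis contributes at most $C\delta/x_l$ in absolute value.

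Hence (13) holds for small $v$, simultaneously for all $T$, $l$ and $\lambda\ge2T^2$. Likewise,
$$L(f_T)=\int N\,d\mu\ge2\gamma\int_0^1ye^{-y}dy-C\delta>0.$$

As $T\to\infty$, the first term of $f_T$ increases in modulus to $2a|u|/(1-u^2)$, and the second converges uniformly to $v'$. So $f_T\to\phi$ in $L^2$. Consequently $Ef_T'=E[f_T\phi]\to E\phi^2$ and $E[Uf_T]\to1$. Both $\alpha(f_T)$ and $\beta(f_T)$ tend to $1/(\sigma^2E\phi^2)=\theta$. A diagonal choice in (15) finishes this case.

*Step 5: the case $-1<a\le1$.* Take $f_T(u)=\int_0^Te^{-y}\sinh(yu)\,dy$. Here $\mu$ is positive and supported on the negative axis, so (13) and $L(f_T)>0$ are immediate. With $D=\min\{T,(1-|u|)^{-1}\}$,
$$|f_T(u)|\le\frac D2,\qquad f_T'(u)\ge\frac12\int_0^Dye^{-y(1-|u|)}dy\ge\frac{D^2}{4e}.$$
Thus $Ef_T^2\le e\,Ef_T'$. Also $Ef_T'\to\infty$, because $E(1-|U|)^{-2}=\infty$. It follows that $\beta(f_T)^2\le\alpha(f_T)\to0=\theta$. Apply (15) again. ■

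## Appendix C

**Examples for Definition 7.** For the Laplace, logistic and Student laws, both $\phi$ and $r(s-u)/r(s)$ are bounded in $s$. This gives (i). For a finite Gaussian mixture, they grow at most linearly and exponentially, respectively, and the Gaussian tails give (i).

Condition (ii) follows from the existence of exponential moments. In the Student case it follows instead from the expression of $\psi$ through a modified Bessel function.

The second differences of the Laplace score have compact support. In the other cases $\phi''$ is integrable, which gives (iii). For a Gaussian mixture, this is because one component dominates each tail, with an exponentially small relative error.

**Lemma 11** *Let $U$ have density proportional to $(1-|u|)^a$ on $[-1,1]$, with $a\ge1$, and let $\psi$ be its characteristic function. For $t\ge0$,*
$$0\le t\psi(t)\le(a+2)\,E\sin(t|U|).$$

**Proof** This is a form of the positive definiteness of truncated powers (Askey 1973). We give a direct proof. For $t>0$, put
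$$g_p(t)=t^{-1}\int_0^1(1-u)^p\sin(tu)\,du.$$
Then $E\sin(t|U|)=(a+1)t\,g_a(t)$, and integration by parts gives $t\psi(t)=(a+1)at\,g_{a-1}(t)$. Differentiating $t^{a+2}g_a(t)=\int_0^t(t-y)^a\sin y\,dy$ yields
$$(a+2)g_a+tg_a'=a\,g_{a-1}.$$
It is therefore enough to show that $g_{a-1}\ge0$ and $g_a'\le0$.

First, $g_0(t)=(1-\cos t)/t^2\ge0$. Next,
$$g_1'(t)=\frac{3\sin t-t(2+\cos t)}{t^4}\le0.$$
Indeed, $t-3\sin t/(2+\cos t)$ vanishes at zero and has derivative $(1-\cos t)^2/(2+\cos t)^2$. Finally, for $p'>p$ the beta integral gives
$$g_{p'}(t)=C\int_0^1b^{p+2}(1-b)^{p'-p-1}g_p(bt)\,db,\qquad C>0.$$
So nonnegativity and monotonicity both pass to larger indices. ■

## References

Amari, S. & Cardoso, J.-F. (1997). Blind source separation: semiparametric statistical approach, *IEEE Trans. Signal Processing* **45**: 2692–2700.

Askey, R. (1973). Radial characteristic functions, *Technical report*, Mathematics Research Center, University of Wisconsin.

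Carrasco, M. & Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions, *Econometric Theory* **16**: 797–834.

Chen, A. & Bickel, P. (CB). Efficient independent component analysis (I), *Manuscript*, University of California, Berkeley.

Chen, A. & Bickel, P. (2005). Consistent independent component analysis and prewhitening, *IEEE Trans. Signal Processing* **53**: 3625–3632.

Chen, A. & Bickel, P. (2006). Efficient independent component analysis, *Ann. Statist.* **34**: 2825–2855.

Eriksson, J. & Koivunen, V. (2003). Characteristic-function-based independent component analysis, *Signal Processing* **83**: 2195–2208.

Feuerverger, A. & McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures, *J. Roy. Statist. Soc. B* **43**: 20–27.

Gretton, A., Bousquet, O., Smola, A. & Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms, *Algorithmic Learning Theory*, 63–77.

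Heathcote, C. R. (1977). The integrated squared error estimation of parameters, *Biometrika* **64**: 255–264.

Levin, B. Ya. (1996). *Lectures on Entire Functions*, American Mathematical Society.

Martinoli, M., Di Francesco, D., Moneta, A. & Seri, R. (2026). Distance covariance for ICA-based identification: asymptotic theory and estimation, arXiv:2612.18562.

Matteson, D. & Tsay, R. (2017). Independent component analysis via distance covariance, *J. Amer. Statist. Assoc.* **112**: 623–637.

Pfister, N., Bühlmann, P., Schölkopf, B. & Peters, J. (2018). Kernel-based tests for joint independence, *J. Roy. Statist. Soc. B* **80**: 5–31.

Pham, D.-T. & Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach, *IEEE Trans. Signal Processing* **45**: 1712–1725.

Starck, V. (2025). Estimation of independent component analysis systems, arXiv:2511.04273.

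Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd edn, Cambridge University Press.
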